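# How Often Must the Human Be Overruled? A Sharp Threshold for Human-Assisted Agents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A human-assisted (HA) agent hears what a human intends to do, and then follows or overrides that intention. When the human reacts to hidden variables, existing ways of learning such an agent either restrict the environment or let the experiment overrule the human at every step. We determine how many overrides are needed. Suppose that hidden factors move the human's odds within a known range of ratio $\Gamma$, and let the dynamics be arbitrary. Put $\rho=(\Gamma-1)/(\Gamma+1)$. We prove that episodes with slightly more than $\rho m$ overrides determine the value of every policy with up to $m$ overrides, with vanishing error. With slightly fewer than $\rho m$, unlimited data may not distinguish a value near 0 from a value near 1. The transition has width $\tilde O(m^{1/3})$, and we characterize the worst-case error exactly for every budget. The same threshold governs finding an optimal HA policy and deciding whether the human can be replaced. It is also exact in the marginal sensitivity model with parameter $\Lambda\ge3$, where $\Gamma=\Lambda^2$. Finally, we give an experiment that attains the threshold with a sample size independent of the horizon and the number of states.

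**CCS Concepts:** Computing methodologies → Causal reasoning and diagnostics

**Keywords:** Causal Inference; Reinforcement Learning; Sensitivity Analysis; Polynomial Approximation

## 1. INTRODUCTION

Consider a physician who sees a patient many times and chooses each treatment partly from cues that never enter the record. Her hospital would like to know whether software should replace her, assist her, or leave her alone. Her records cannot settle this, since they are confounded. A trial that randomizes every decision could settle it, but few hospitals would accept one. A hospital is more likely to let the physician be overruled a limited number of times per patient. How large must this limit be?

Zhang and Bareinboim [21, 22], building on [1], formalized the underlying choice. A human-replacing (HR) agent ignores the physician. A human-assisted (HA) agent uses her intended action as an input. They showed that an HA agent can be learned by recording the intention and then randomizing the action. They also noted that observational data suffice where intention and action agree [21, Corollary 1]. These are the two extremes of our question: unlimited overrides and none.

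Later work has largely stayed at these extremes. Policies that use intended actions [16] are identified without experiments when there is no hidden confounding [13], or when suitable proxies exist [20]. If confounding is only bounded, observational data give intervals [5, 19], which deteriorate over long horizons [6, 11]. Laurendeau, Sarvet and Stensrud [8] point out that people who are repeatedly contradicted may stop reporting their intentions reliably. They therefore focus on policies that hand over control once. Small experiments are known to determine large ones under additivity or Gaussian noise [7, 15], and we assume neither.

We show that bounded confounding lets an experiment reach beyond its override budget by exactly the factor $(\Gamma+1)/(\Gamma-1)$. For $\Gamma=2$, the experiment needs asymptotically one third as many overrides as the policy it evaluates. Our contributions are the following.

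1. We give an explicit formula that recovers all policies with $m$ overrides from episodes with $\rho m+\tilde O(m^{1/3})$ overrides (Thm. 1). It needs no Markov, mixing or rank condition.
2. We characterize the worst-case error for every budget, and prove that it tends to 1 below $\rho m$ (Thm. 2). We extend the threshold to the marginal sensitivity model (Thm. 3).
3. We show that the same threshold decides whether one can find an optimal HA policy, and whether one can tell that the human is dispensable (Thm. 4).
4. We give a randomization procedure whose sample size does not depend on the horizon or the state space (Thm. 5).

Several of our tools are classical. Duality between polynomial approximation and indistinguishability is standard [2], as is symmetrization [10]. That weighted polynomials concentrate on a bounded range is the principle of Mhaskar and Saff [9]. We use it through the discrete Laguerre functions [4]. The constant $\rho$ and the cube-root scale are familiar from the coefficients of powers of a Blaschke factor [17]. Replacing many weak operations by a few full ones is an idea from quantum query simulation [3].

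## 2. PRELIMINARIES AND NOTATIONS

We work with structural causal models [12] in which states, actions and rewards take finitely many values. For a vector $w$ and an index set $J$, we write $w^J=\prod_{t\in J}w_t$. Throughout, $\Gamma>1$ and
$$\theta=1/\Gamma,\qquad \rho=\frac{\Gamma-1}{\Gamma+1}=\frac{1-\theta}{1+\theta}.$$

**DEFINITION 1.** *(Environment).* An episode of horizon $H$ starts by drawing an unobserved variable $U$. At each step $t=1,\dots,H$:

1. the state $s_t=f_t(x_{1:t-1},U)$ is revealed, giving the history $h_t=(s_{1:t},x_{1:t-1})$;
2. the human draws an intention $x'_t\sim\mu_t(\cdot\mid h_t,U)$, using fresh noise;
3. the agent executes an action $x_t$.

The reward $y=f_Y(x_{1:H},U)\in[0,1]$ is revealed at the end.

The variable $U$ is arbitrary. It can hold the noise of a hidden state process and any persistent traits of the human. Thus the MDPUC and POMDP models of [21], run for $H$ steps, are special cases. As there, an intention affects the future only through the executed actions.

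An HA policy $\Pi$ draws $x_t$ from $\pi_t(\cdot\mid h_t,x'_{1:t})$. An HR policy is one that ignores $x'_{1:t}$. We write $V(\Pi)$ for the expected reward, and $V^*_{HA}$, $V^*_{HR}$ for the two optimal values.

A trajectory $\tau=(s_{1:H},x'_{1:H},x_{1:H},y)$ has probability $\Pi(\tau)Q(\tau)$, where
$$\Pi(\tau)=\prod_t\pi_t(x_t\mid h_t,x'_{1:t}),\qquad Q(\tau)=\mathbb E\Big[I_\tau(U)\prod_t\mu_t(x'_t\mid h_t,U)\Big].\tag{1}$$
Here $I_\tau(U)$ indicates that $U$ and the executed actions produce the states and reward in $\tau$.

**DEFINITION 2.** *(Overrides).* The overrides of $\tau$ are $T(\tau)=\{t:x_t\ne x'_t\}$. A *$k$-override policy* has $\Pi(\tau)=0$ whenever $|T(\tau)|>k$. Two environments are *$k$-equivalent* if their functions $Q$ agree on all $\tau$ with $|T(\tau)|\le k$.

Each such $\tau$ has $\Pi(\tau)=1$ for some $k$-override policy. Hence $k$-equivalence means exactly that no study with at most $k$ overrides per episode can distinguish the environments. The study may be adaptive and arbitrarily large.

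**DEFINITION 3.** *(Bounded confounding).* A *$\Gamma$-band* is a collection of known numbers $\ell_t(a,b\mid h)>0$. An environment lies in it if the $\mu_t$ are positive and
$$\ell_t(a,b\mid h)\le\frac{\mu_t(a\mid h,U)}{\mu_t(b\mid h,U)}\le\Gamma\,\ell_t(a,b\mid h)$$
for all actions $a\neq b$ and all histories $h$ compatible with $U$.

Let $\bar\mu_t(a\mid h)$ be the human's observed propensity when she is never overruled. The environment satisfies the *marginal sensitivity model* MSM($\Lambda$) if it lies in the $\Lambda^2$-band given by $\ell_t(a,b\mid h)=\bar\mu_t(a\mid h)/(\Lambda\bar\mu_t(b\mid h))$.

A band is Rosenbaum's odds-ratio model [14] with a stated baseline; compare [23]. For two actions, MSM($\Lambda$) imposes Tan's condition [18] at every step.

**DEFINITION 4.** *(Ambiguity).* $A_\Gamma(m,k)$ is the supremum of $|V_M(\Pi)-V_{M'}(\Pi)|$ over all horizons, all $k$-equivalent environments $M,M'$ in a common $\Gamma$-band, and all $m$-override policies $\Pi$. We define $A^{\rm msm}_\Lambda(m,k)$ likewise, with $M,M'$ satisfying MSM($\Lambda$).

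## 3. A MOTIVATING EXAMPLE

A patient makes 100 visits, divided into ten periods of ten visits. In each period he independently has an unrecorded flare with probability $1/1025$. At each visit the physician intends to give a drug with probability $2/3$ during a flare, and $1/3$ otherwise.

Consider two environments. In both, recovery requires the drug at every visit. In $M^+$ it also requires an even number of flares, and in $M^-$ an odd number. The policy "always treat" has value about $0.99$ in $M^+$ and $0.01$ in $M^-$.

Now allow nine overrides per patient. If a patient received the drug at every visit, then in some period all ten intentions were to give it. This evidence has likelihood ratio $2^{10}$, which exactly cancels the prior odds against a flare. The parity of the number of flares is then a fair coin. So $M^+$ and $M^-$ are 9-equivalent.

With equal periods and horizon $H$, this construction defeats budgets of order $H/\log H$. On the other hand, running "always treat" here takes about $2H/3$ overrides. Two questions follow. Can an experiment evaluate a policy with substantially fewer overrides than the policy uses? If so, where is the limit? For this physician the limit will turn out to be $H/3$ (Corollary 1).

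## 4. LEARNING ABOVE THE THRESHOLD

We express a trajectory with many overrides through trajectories that have the same executed actions and fewer overrides.

Fix $\tau$ and let $T=T(\tau)$. For $t\in T$, put $\ell_t=\ell_t(x'_t,x_t\mid h_t)$. For $J\subseteq T$, let $\tau_J$ be $\tau$ with $x'_t$ replaced by $x_t$ at every $t\notin J$. Its set of overrides is $J$.

**THEOREM 1.** *(Extrapolation). Let $L\ge1$ be an integer, and suppose*
$$k\ \ge\ \rho m+4(\rho m)^{1/3}L^{2/3}+5L.\tag{2}$$
*There are explicit coefficients $c_{T,J}$, independent of the environment and with $|c_{T,J}|\le6^m$, such that*
$$\hat Q(\tau)=\sum_{J\subseteq T,\ |J|\le k}c_{T,J}\,\ell^{T\setminus J}\,Q(\tau_J)\tag{3}$$
*satisfies $|\hat Q(\tau)-Q(\tau)|\le2^{-L}Q(\tau)$, for every environment in the band and every $\tau$ with $|T|\le m$. Consequently $A_\Gamma(m,k)\le2^{-L}$.*

The proof rests on approximating a product of $n$ numbers, in relative error, by a polynomial of degree about $\rho n$.

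**LEMMA 1.** *Assume (2) and let $n\le m$. There is a multilinear polynomial $q(w)=\sum_{|J|\le k}c_Jw^J$ with $|c_J|\le6^n$ such that*
$$\Big|q(w)-\prod_tw_t\Big|\le2^{-L}\prod_tw_t\qquad\text{for all }w\in[1,\Gamma]^n.$$

PROOF. If $k\ge n$, take the product itself. So assume $k<n$.

*Construction.* Put $R=\rho m$, $\eta=\min\{1,2(L/R)^{1/3}\}$ and $N=\lceil4/\eta\rceil\le5/\eta$. If $R\ge8L$, then $R\eta^2/3+5L/\eta\le4R^{1/3}L^{2/3}$. Otherwise $\eta=1$ and $R/3\le\frac43R^{1/3}L^{2/3}$. In both cases (2) gives
$$k\ge R(1+\eta^2/3)+NL.\tag{4}$$

For a complex variable $\omega$, define
$$\Phi(\omega;w)=\prod_{t=1}^n\frac{1-\omega+(1+\theta)\,\omega\,w_t}{1+\theta\omega}.$$
Each $w_t$ comes with a factor $\omega$. So the Taylor coefficient $[\omega^i]\Phi$ is multilinear in $w$, of degree at most $i$. Let $D$ be a sum of $L$ independent uniform variables on $\{0,\dots,N-1\}$, and set
$$q(w)=\mathbb E\sum_{i=0}^{k-D}[\omega^i]\,\Phi(\omega;w).$$
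On $|\omega|=1/2$, the coefficient of $w^J$ in $\Phi$ has modulus at most $3^n$. Cauchy's estimate gives $|c_J|\le2^{k+1}3^n\le6^n$.

*Reduction to vertices.* The claimed bound is a pair of multilinear inequalities, so it suffices to check it on $\{1,\Gamma\}^n$. A factor of $\Phi$ equals 1 when $w_t=1$. It equals $\Gamma B(\omega)$ when $w_t=\Gamma$, where
$$B(\omega)=\frac{\omega+\theta}{1+\theta\omega}.$$
Note that $B(1)=1$, and $|B|=1$ on the unit circle. At a vertex with $j$ coordinates equal to $\Gamma$, the relative error is therefore
$$1-\frac{q(w)}{\Gamma^j}=\mathbb E\sum_{i>k-D}[\omega^i]B^j=\frac1{2\pi \mathrm i}\oint\frac{B(\omega)^j\,\mathbb E[\omega^D]}{\omega^{k+1}(\omega-1)}\,d\omega,\tag{5}$$
where the contour is a circle of radius in $(1,\Gamma)$.

The only possible poles are $0$, $1$ and $-\Gamma$. We may thus move the contour to the boundary $\mathcal C$ of $\{|\omega|\le1\}\cup\{|\omega-1|\le\eta\}$.

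*Bounds on $\mathcal C$.* Direct differentiation gives
$$\frac{\omega B'(\omega)}{B(\omega)}=\frac{\rho}{1+\frac{\theta}{(1+\theta)^2}\frac{(\omega-1)^2}{\omega}}.$$
In the region $|\omega|\ge1$, $|\omega-1|\le\eta$, its modulus is at most $\rho/(1-\eta^2/4)\le\rho(1+\eta^2/3)$. This region contains the radial segment from each of its points to the unit circle. Integrating along that segment gives
$$|B(\omega)|^j\le|\omega|^{R(1+\eta^2/3)}\qquad\text{on }\mathcal C.$$
Also, on $\mathcal C$ we have $|\omega|\ge1$ and $|\omega-1|\ge\eta$, so
$$|\mathbb E[\omega^D]|=\Big|\frac{\omega^N-1}{N(\omega-1)}\Big|^L\le|\omega|^{NL}\,2^{-L}\,\frac{\eta}{|\omega-1|}.$$

By (4), the denominator $\omega^{k+1}$ absorbs both powers of $|\omega|$. So (5) has modulus at most
$$\frac{2^{-L}}{2\pi}\int_{\mathcal C}\frac{\eta\,|d\omega|}{|\omega-1|^2}.$$
The arc around 1 subtends an angle of at most $4\pi/3$, and contributes at most $4\pi/3$ to the integral. The arc of the unit circle contributes $\eta\cot(\varphi/2)\le2$, where $2\sin(\varphi/2)=\eta$. Since $4\pi/3+2<2\pi$, the lemma follows. □

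PROOF. (Proof of Thm. 1) Abbreviate $\mu_t(\cdot)=\mu_t(\cdot\mid h_t,U)$. Define
$$\nu=I_\tau(U)\,\ell^T\prod_{t=1}^H\mu_t(x_t),\qquad w_t=\frac{\mu_t(x'_t)}{\ell_t\,\mu_t(x_t)}\quad(t\in T).$$
Then $w_t\in[1,\Gamma]$ whenever $\nu>0$. By (1),
$$\ell^{T\setminus J}Q(\tau_J)=\mathbb E[\nu\,w^J]\qquad(J\subseteq T).\tag{6}$$
Take the coefficients of Lemma 1 for the variables $(w_t)_{t\in T}$. Then $\hat Q(\tau)=\mathbb E[\nu q(w)]$ and $Q(\tau)=\mathbb E[\nu w^T]$. The error bound follows because $\nu\ge0$.

Two $k$-equivalent environments in the same band share $\hat Q$. Hence $|Q-Q'|\le2^{-L}(Q+Q')$ on trajectories with at most $m$ overrides. Multiply by $\Pi(\tau)$ and sum. The two trajectory laws are within $2^{-L}$ in total variation, so the values are within $2^{-L}$. □

Over $m$ overridden decisions, confounding can distort a trajectory's importance weight by a factor $G=\Gamma^m$. Since $\rho m\le\frac12\ln G$, the number of overrides needed to undo this distortion is only logarithmic in $G$.

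## 5. LEARNING BELOW THE THRESHOLD

We now show that no method improves on the constant $\rho$. Let $\mathcal G_k$ be the space of real sequences $g(j)=\theta^jq(j)$, $j\ge0$, with $q$ a polynomial of degree at most $k$. Define
$$\mathcal E_\Gamma(m,k)=\min_{g\in\mathcal G_k}\ \max_{j=0,\dots,m}|1-g(j)|.$$

**THEOREM 2.** *(Exact ambiguity). For all $m,k$, we have $A_\Gamma(m,k)=\mathcal E_\Gamma(m,k)$. If $\Delta=\rho m-k\ge1$, then*
$$A_\Gamma(m,k)\ \ge\ 1-8m^3\exp\Big(-\frac{\Delta^{3/2}}{2\sqrt{\rho m}}\Big).$$

By Thms. 1 and 2, the ambiguity falls from $1-1/m$ to $1/m$ within $O(m^{1/3}\log^{2/3}m)$ of $k=\rho m$.

The proof uses the discrete Laguerre functions $\phi_i$ [4], given by
$$\sum_{j\ge0}\phi_i(j)\,\omega^j=\frac{\sqrt{1-\theta^2}}{1-\theta\omega}\,\beta(\omega)^i,\qquad\beta(\omega)=\frac{\omega-\theta}{1-\theta\omega}.\tag{7}$$
They form an orthonormal basis of the square-summable sequences. Moreover, $\phi_0,\dots,\phi_k$ span $\mathcal G_k$: both spaces consist of the sequences whose generating function is a polynomial of degree at most $k$ divided by $(1-\theta\omega)^{k+1}$. We also use the identity
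$$|\beta(\omega)|^2=1+\frac{(1-\theta^2)(|\omega|^2-1)}{|1-\theta\omega|^2}.\tag{8}$$

**LEMMA 2.** *Suppose $\Delta=\rho m-k\ge1$ and $\epsilon:=4m^3\exp(-\Delta^{3/2}/(2\sqrt{\rho m}))\le1$. Then every $g\in\mathcal G_k$ satisfies $|g(m)|\le\epsilon\max_{j<m}|g(j)|$.*

PROOF. Let $\eta=\sqrt{\Delta/(\rho m)}\le1$ and $r=e^{\rho\eta}$. Since $\ln\Gamma\ge2\rho$, we have $r\le\sqrt\Gamma$, and so $1-\theta r\ge(1-\theta)/2$.

By (8), the maximum of $|\beta|$ on $|\omega|=r$ is $\beta(r)>1$. It satisfies
$$\ln\beta(r)=2\operatorname{artanh}\frac{\tanh(\rho\eta/2)}{\rho}\le2\operatorname{artanh}\frac\eta2\le\eta+\frac{\eta^3}9.$$
Cauchy's estimate in (7) gives $\phi_i(j)^2\le(4/\rho)\beta(r)^{2k}r^{-2j}$ for $i\le k$. Using $1-r^{-2}\ge\rho\eta/2$, we get
$$\zeta:=\sum_{j\ge m}\sum_{i\le k}\phi_i(j)^2\le\frac{8(k+1)}{\rho^2\eta}\,e^{-2\Delta\eta+2k\eta^3/9}\le8m^4e^{-\Delta\eta}.$$
The last step uses $k\eta^2\le\Delta$, $k+1\le m$ and $\rho,\eta\ge1/m$. Thus $2m\zeta\le\epsilon^2\le1$.

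By Cauchy–Schwarz, $\sum_{j\ge m}g(j)^2\le\zeta\sum_{j\ge0}g(j)^2$. Since $\zeta\le1/2$, it follows that
$$g(m)^2\le2\zeta\sum_{j<m}g(j)^2\le\epsilon^2\max_{j<m}g(j)^2.\qquad\square$$

Next we turn a failure of approximation into a pair of environments. For $z\in\{0,1\}^m$, let $|z|$ be its number of ones.

**DEFINITION 5.** A function $\sigma:\{0,1\}^m\to\mathbb R$ is *$(k,\theta)$-blind* if $\sum_z\sigma(z)\theta^{|z|}f(z)=0$ for every polynomial $f$ of degree at most $k$.

We use two observations.

* **Symmetrization.** If $\sum_{j=0}^m\sigma_jg(j)=0$ for all $g\in\mathcal G_k$, then $\sigma(z)=\sigma_{|z|}/\binom m{|z|}$ is $(k,\theta)$-blind. Indeed, the average of $f$ over $|z|=j$ is a polynomial in $j$ of degree at most $k$ [10].
* **Rescaling.** If $\sigma$ is $(k,\theta)$-blind, then $\sigma(z)(\theta/\theta')^{|z|}$ is $(k,\theta')$-blind. It tends to $\sigma$ as $\theta'\to\theta$.

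**LEMMA 3.** *Let $0<p_-<p_+<1$, and let $\sigma$ be $(k,p_-/p_+)$-blind with $\sum_z|\sigma(z)|=1$. Define environments $M^\pm$ of horizon $m$, with binary actions and a single state, as follows:*

* *$U=z$ has law $|\sigma|$;*
* *the human intends action 1 with probability $p_-$ if $z_t=1$, and $p_+$ if $z_t=0$;*
* *the reward is 1 if all executed actions are 1 and $\pm\sigma(z)>0$, and is 0 otherwise.*

*Then $M^+$ and $M^-$ are $k$-equivalent, and their values for "always 1" differ by $\sum_z\sigma(z)$.*

PROOF. The claim about values is immediate. The environments differ only in the reward, and only when all executed actions are 1. It therefore suffices to compare such trajectories with $y=1$. If the override set is $J$, with $|J|\le k$, then
$$Q^+(\tau)-Q^-(\tau)=p_+^m\sum_z\sigma(z)\Big(\frac{p_-}{p_+}\Big)^{|z|}\prod_{t\in J}\frac{\mu_t(0\mid z)}{\mu_t(1\mid z)}.\tag{9}$$
The last product depends on at most $k$ coordinates, so the sum vanishes. □

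PROOF. (Proof of Thm. 2) Let $g(j)=\theta^jq(j)$ attain $\mathcal E_\Gamma(m,k)$. For $n\le m$, take the multilinear polynomial that agrees with $q\big(\sum_t(w_t-1)/(\Gamma-1)\big)$ on $\{1,\Gamma\}^n$. It has degree at most $k$. It approximates $\prod_tw_t$ with relative error at most $\mathcal E_\Gamma(m,k)$ at the vertices, and hence on the box. Using it in the proof of Thm. 1 gives $A_\Gamma\le\mathcal E_\Gamma$.

For the converse we may assume $\mathcal E_\Gamma(m,k)>0$. Linear programming duality gives numbers $\sigma_0,\dots,\sigma_m$ that annihilate $\mathcal G_k$, with $\sum|\sigma_j|=1$ and $\sum\sigma_j=\mathcal E_\Gamma(m,k)$.

Choose $p_-<p_+$ with odds ratio exactly $\Gamma$. Symmetrize $\sigma$, rescale it to $\theta'=p_-/p_+$, normalize it, and apply Lemma 3. The resulting environments lie in a common $\Gamma$-band. As $p_+\to0$, we have $\theta'\to\theta$, so their gap tends to $\mathcal E_\Gamma(m,k)$. Hence $A_\Gamma\ge\mathcal E_\Gamma$.

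Finally, the stated lower bound is trivial unless the $\epsilon$ of Lemma 2 is at most 1. Since $\mathcal E_\Gamma\le1$, the optimal $g$ satisfies $|g|\le2$ on $\{0,\dots,m\}$. Lemma 2 gives $1-\mathcal E_\Gamma\le|g(m)|\le2\epsilon$. □

The worst case above involves an action that the human rarely chooses. A sharp threshold also holds for every fixed range of propensities.

**COROLLARY 1.** *Consider binary actions, horizon $H$, and all environments with $p_-\le\mu_t(1\mid h,U)\le p_+$, where $0<p_-<p_+<1$. The largest gap in the value of "always 1" between two $k$-equivalent environments is $\mathcal E_{p_+/p_-}(H,k)$. The threshold is therefore $H(p_+-p_-)/(p_++p_-)$.*

PROOF. The lower bound follows from duality and Lemma 3, with no rescaling. For the upper bound, fix the states and reward, and let all executed actions be 1. Put $w_t=p_+/\mu_t(1)\in[1,p_+/p_-]$ and $\nu=I_\tau/\prod_tw_t$. Then
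$$\mathbb E[\nu w^J]=p_+^{|J|-H}\,\mathbb E\Big[I_\tau\prod_{t\notin J}\mu_t(1)\Big].$$
The last expectation is a sum of values of $Q$ with overrides contained in $J$. For $J=\{1,\dots,H\}$, it is the probability of these states and reward under "always 1". Use this identity in place of (6). □

In the marginal sensitivity model, the hidden propensities must average to the centre of the band. This gives the learner extra information. For $\Lambda\ge3$, it does not move the threshold.

**THEOREM 3.** *(Marginal sensitivity model). For every $\Lambda>1$,*
$$\mathcal E_\Lambda(m,k)\le A^{\rm msm}_\Lambda(m,k)\le\mathcal E_{\Lambda^2}(m,k).$$
*Let $\Lambda\ge3$ and $\rho=(\Lambda^2-1)/(\Lambda^2+1)$. As $m\to\infty$, the ambiguity $A^{\rm msm}_\Lambda(m,\lfloor\alpha m\rfloor)$ tends to 0 if $\alpha>\rho$, and to 1 if $0\le\alpha<\rho$.*

PROOF. Environments that are $k$-equivalent share $\bar\mu$, and hence share the band of Def. 3. This gives the upper bound and the limit 0. In a $\Lambda$-band, the observed odds also lie in the band, so MSM($\Lambda$) holds. This gives the lower bound.

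It remains to prove the limit 1. Put $\Gamma=\Lambda^2$, so that $\rho\ge4/5$. Fix $\alpha'$ with $\max\{\alpha,3/4\}<\alpha'<\rho$.

*Step 1: one block.* Let $b\to\infty$, $d=\lfloor\alpha'b\rfloor$ and $v(j)=1+\Lambda^{b-2j}$. We claim that there is a $(d,\theta)$-blind $\sigma$ on $\{0,1\}^b$ with
$$\sigma(\mathbf 1)=1,\qquad\sum_{z\ne\mathbf 1}|\sigma(z)|\,v(|z|)=o(1).\tag{10}$$
By duality and symmetrization, it suffices to show that $g(b)=o(1)$, uniformly over $g\in\mathcal G_d$ with $|g(j)|\le v(j)$ for $j<b$.

Split such a $g$ as $g_1+g_2$. Here $|g_1(j)|\le1$ and $|g_2(j)|\le\Lambda^b\theta^j$ for $j<b$, and $g_2(j)=0$ for $j\ge b$.

On $|\omega|=\theta$, identity (8) gives $|\beta|\le|\beta(-\theta)|\le2\theta$. Cauchy's estimate then gives $|\phi_i(j)|\le2\theta^{-j}(2\theta)^i$. If $P$ is the orthogonal projection onto $\mathcal G_d$, we obtain
$$\|g_2-Pg_2\|_2\le\sum_{i>d}2b\Lambda^b(2\theta)^i\le3b\,(8/\Lambda^2)^{b/4}=o(1).$$
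So $g-Pg_2\in\mathcal G_d$ is bounded by $1+o(1)$ on $j<b$. By Lemma 2, its value at $b$ is $o(1)$. Also $(Pg_2)(b)=o(1)$, because $g_2(b)=0$. This proves the claim.

*Step 2: several blocks.* Fix $N$ with $\alpha'N/(N+1)>\alpha$. Take $b$ coordinates fixed at 1, followed by the product of $N$ copies of $\sigma$. Normalize this to a function $\sigma^*$ with $\sum|\sigma^*|=1$. By (10), $\sum\sigma^*=1-o(1)$.

A monomial of degree less than $N(d+1)$ has degree at most $d$ in one of the $N$ blocks. So $\sigma^*$ is $(N(d+1)-1,\theta)$-blind.

For large $b$, and for every $t$,
$$\mathbb E_{z\sim|\sigma^*|}\prod_{i\le t}\Lambda^{1-2z_i}\le1.\tag{11}$$
This is clear within the fixed coordinates. After them, they contribute $\Lambda^{-b}$, each completed block contributes at most 1 by (10), and the current block contributes at most $\Lambda^b$.

Let $p$ be small, and let $p_\pm$ have $\Lambda^{\pm1}$ times the odds of $p$. Rescale $\sigma^*$ to $\theta'=p_-/p_+$ and normalize. As $p\to0$, we have $p_\pm/p\to\Lambda^{\pm1}$. We may therefore choose $p$, depending on $b$, so that still $\sum\sigma^*=1-o(1)$ and the propensities of Lemma 3 satisfy
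$$\mathbb E\prod_{i\le t}\frac{\mu_i(1\mid z)}p\le2\qquad\text{for all }t.\tag{12}$$

*Step 3: centring the propensities.* Fix $\varepsilon\in(0,1)$. With probability $\varepsilon$ a patient is *auxiliary* and always has reward 0. Otherwise he is *regular* and has $z\sim|\sigma^*|$. After any executed 0, all propensities equal $p$.

On the all-ones history, let $a$ be the current share of regular patients in the observational regime. We choose the propensities there so that their mean is always $p$. Put $a^*=1/(2\Lambda+2)$.

First comes a warm-up, which lasts while $a>a^*$. Auxiliary patients get propensity $p(1+a^*/2)$. Regular patients get $p\big(1-a^*(1-a)/(2a)\big)\in[p/2,p]$. The mean is $p$, and both values lie in $[p_-,p_+]$ for small $p$. The auxiliary share grows by the factor $1+a^*/2$ at each step. So the length $n_0$ of the warm-up depends only on $\varepsilon$ and $\Lambda$.

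For the next $(N+1)b$ steps, regular patients get the propensities of Lemma 3. By (12), their share stays at most $2a^*$, so $a/(1-a)\le1/\Lambda$. If $\bar p$ is their current mean propensity, give auxiliary patients the propensity
$$p-\frac a{1-a}(\bar p-p).$$
The overall mean is again $p$. This value lies in $[p_-,p_+]$, because
$$\frac{p-p_-}{p_+-p}=\frac{1+(\Lambda-1)p}{\Lambda-(\Lambda-1)p}\in[1/\Lambda,\Lambda].$$

Thus MSM($\Lambda$) holds. Reward regular patients as in $M^\pm$. The warm-up multiplies (9) by a factor that does not depend on $z$. The two environments are therefore $(N(d+1)-1)$-equivalent, with gap $(1-\varepsilon)(1-o(1))$.

Take $b=\lfloor(m-n_0)/(N+1)\rfloor$. The horizon is then at most $m$, and $N(d+1)-1\ge\alpha m$ for large $m$. Since $\varepsilon$ was arbitrary, the limit is 1. □

## 6. APPLICATIONS

We return to the two questions posed in [21]: how to find an optimal HA policy, and when it is better than an HR policy.

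**THEOREM 4.** *(Optimality and autonomy).*

1. *Suppose (2) holds with $m=H$, and let $M,M'$ be $k$-equivalent environments in a common $\Gamma$-band. Then an optimal HA policy of $M'$ loses at most $2^{1-L}$ in $M$. Their values of $V^*_{HA}-V^*_{HR}$ differ by at most $2^{1-L}$.*
2. *Fix $\alpha<\rho$ and $\varepsilon>0$. For all large $H$ and all $k\le\alpha H$, there is a family of $k$-equivalent environments in one $\Gamma$-band such that:*
   * *one member has $V^*_{HA}=V^*_{HR}$, and another has $V^*_{HA}-V^*_{HR}\ge1-\varepsilon$;*
   * *every learner limited to $k$ overrides per episode returns a policy with expected loss at least $1-\varepsilon$ in some member.*

PROOF. Every policy is an $H$-override policy, so part 1 follows from Thm. 1.

For part 2, fix integers $n,r$ and let $m=H-n(r+1)$. Use the construction from Thm. 2 for the first $m$ steps. It can be chosen so that $\delta=P(\sigma(z)<0)$ tends to 0 as $H\to\infty$.

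Add to $U$ an independent uniform string $W\in\{0,1\}^n$. In the next $nr$ steps, the intentions are $r$ independent noisy copies of each bit of $W$. Each copy is correct with odds $\sqrt\Gamma$. In the last $n$ steps the intentions are fair coins, and the executed actions form a string $G$.

For an event $C$ determined by $(W,G)$, define an environment $M[C]$. It pays 1 if the first $m$ actions are all 1 and one of the following holds:

* $C$ occurs and $\sigma(z)>0$;
* $C$ fails and $\sigma(z)<0$.

It pays 0 otherwise. The difference between the functions $Q$ of $M[C]$ and $M[\emptyset]$ is a multiple of (9). So all these environments are $k$-equivalent.

In $M[\emptyset]$, both optimal values equal $\delta$. In $M[G=W]$, an HR policy has no information about $W$, so $V^*_{HR}\le2^{-n}+\delta$. An HA policy can decode $W$ by majority votes, with error tending to 0 as $r\to\infty$.

Finally, for each fixed string $g$, the optimal value in $M[G=g]$ is at least $1-\delta$. Any one policy has value at most $2^{-n}+\delta$ on average over $g$. The learner's output has the same law for every $g$. Choose $n$, then $r$, then $H$ large. □

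In part 2 the HA agent does not need extra overrides to listen to the human. What the limited experiment cannot reveal is whether listening pays.

We now turn (3) into an experiment. Let $\Pi$ be an $m$-override policy, and assume all propensities are at least a known $p_{\min}>0$. Put $\gamma=p_{\min}/2$. The procedure feeds $\Pi$ a *recorded* intention, which sometimes differs from the real one.

**Procedure.** At step $t$, write $\pi(\cdot\mid v)$ for the rule of $\Pi$ given the recorded past and current intention $v$. On hearing the real intention $a$, compute
$$\lambda_t=\sum_{v\ne a}\pi(a\mid v)\,\ell_t(v,a\mid h_t).$$
Then do one of the following.

* With probability $1/(1+\gamma\lambda_t)$, record $a$ and execute $x\sim\pi(\cdot\mid a)$. If $x\ne a$, this is a *real* override.
* For each $v\ne a$, with probability $\gamma\pi(a\mid v)\ell_t(v,a\mid h_t)/(1+\gamma\lambda_t)$, record $v$ and execute $a$. This is a *virtual* override: the human gets her way.

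If a $(k+1)$-st real override would be needed, follow the human from then on and output $Z=0$. Otherwise let $T$ be the set of all overrides and $J$ the set of real ones, and output
$$Z=y\,c_{T,J}\,\gamma^{-|T\setminus J|}\prod_t(1+\gamma\lambda_t).$$

**THEOREM 5.** *(Horizon-free estimation). Under (2),*
$$|\mathbb EZ-V(\Pi)|\le2^{-L},\qquad\mathbb EZ^2\le(288/p_{\min})^m.$$
*Hence the average over $(288/p_{\min})^m/\varepsilon^2$ episodes has root mean squared error at most $2^{-L}+\varepsilon$.*

PROOF. Given $U$, the recorded trajectory is $\tau$ and the set of real overrides is $J$, where $|J|\le k$, with probability
$$\frac{I_\tau\,\Pi(\tau)\,\gamma^{|T\setminus J|}\,\ell^{T\setminus J}}{\prod_t(1+\gamma\lambda_t)}\prod_{t\in J}\mu_t(x'_t)\prod_{t\notin J}\mu_t(x_t).\tag{13}$$
This vanishes if $|T|>m$. Multiplying by $Z$ and summing gives $\mathbb EZ=\sum_\tau y\,\Pi(\tau)\hat Q(\tau)$. Thm. 1 bounds the bias.

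Let $o_t=\sum_v\mu_t(v)(1-\pi(v\mid v))$. This is the probability that $\Pi$ overrides at step $t$, given $U$ and the past. The band gives $\ell_t(v,a\mid h_t)\le\mu_t(v)/p_{\min}$, so $\gamma\lambda_t\le o_t/2$. It also gives $\ell_t\mu_t(x_t)\le\mu_t(x'_t)$ for $t\in T$.

There are at most $2^m$ sets $J$ for each $\tau$. Multiplying (13) by $Z^2$ and summing therefore gives
$$\mathbb EZ^2\le2^m\,36^m\,\gamma^{-m}\ \mathbb E_\Pi\prod_t(1+o_t/2).$$
Let $N_t$ count the overrides up to step $t$ when $\Pi$ is run. The process $2^{-N_t}\prod_{i\le t}(1+o_i/2)$ is a supermartingale, since $(1+o_t/2)(1-o_t/2)\le1$. As $N_H\le m$, the last expectation is at most $2^m$. □

The exponential dependence on $m$ cannot be removed in general. Suppose an unconfounded human treats with probability $p_{\min}$ at each of $m$ visits. An episode with at most $k$ overrides then contains $m$ treatments with probability at most $2^mp_{\min}^{m-k}$. Only such episodes reveal the reward of "always treat".

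## 7. CONCLUSION

We determined how much an experiment must interfere with a human in order to evaluate the agents that would assist or replace her. Under a known $\Gamma$-band, each override of the target policy costs $(\Gamma-1)/(\Gamma+1)$ of an experimental override. Above this rate, optimal policies and the value of keeping the human can be recovered with vanishing error. Below it, both can remain entirely hidden.

These are worst-case limits, and structured environments may need far fewer overrides. For MSM($\Lambda$) with $\Lambda<3$, Thm. 3 locates the required budget only within a factor of two. The exact constant there remains open, as does the case of a human whose behaviour changes because she was overruled.

## REFERENCES

[1] E. Bareinboim, A. Forney, and J. Pearl. Bandits with unobserved confounders: A causal approach. In *NeurIPS*, 2015.

[2] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

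[3] R. Cleve, D. Gottesman, M. Mosca, R. Somma, and D. Yonge-Mallo. Efficient discrete-time simulations of continuous-time quantum query algorithms. In *STOC*, 2009.

[4] M. J. Gottlieb. Concerning some polynomials orthogonal on a finite or enumerable set of points. *American Journal of Mathematics*, 60, 1938.

[5] N. Kallus and A. Zhou. Confounding-robust policy evaluation in infinite-horizon reinforcement learning. In *NeurIPS*, 2020.

[6] C. Kausik, Y. Lu, K. Tan, M. Makar, Y. Wang, and A. Tewari. Offline policy evaluation and optimization under confounding. arXiv:2211.16583.

[7] A. Kekić, S. H. Garrido Mejia, and B. Schölkopf. Learning joint interventional effects from single-variable interventions in additive models. In *ICML*, 2025.

[8] J. D. Laurendeau, L. Sarvet, and M. J. Stensrud. Optimal sequential decision-making with initiation regimes. arXiv:2609.29844, 2026.

[9] H. N. Mhaskar and E. B. Saff. Where does the sup norm of a weighted polynomial live? *Constructive Approximation*, 1, 1985.

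[10] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[11] H. Namkoong, R. Keramati, S. Yadlowsky, and E. Brunskill. Off-policy policy evaluation for sequential decisions under unobserved confounding. In *NeurIPS*, 2020.

[12] J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2nd edition, 2009.

[13] T. S. Richardson and J. M. Robins. Single world intervention graphs (SWIGs). Working Paper 128, CSSS, University of Washington, 2013.

[14] P. R. Rosenbaum. *Observational Studies*. Springer, 2nd edition, 2002.

[15] S. Saengkyongam and R. Silva. Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. In *UAI*, 2020.

[16] M. J. Stensrud, J. D. Laurendeau, and A. L. Sarvet. Optimal regimes for algorithm-assisted human decision-making. *Biometrika*, 111, 2024.

[17] O. Szehr and R. Zarouf. $l_p$-norms of Fourier coefficients of powers of a Blaschke factor. *Journal d'Analyse Mathématique*, 140, 2020.

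[18] Z. Tan. A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 101, 2006.

[19] Z. Tan. Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725.

[20] J. Wang, Z. Qi, and C. Shi. Blessing from human-AI interaction: Super reinforcement learning in confounded environments. arXiv:2209.15448.

[21] J. Zhang and E. Bareinboim. Human-assisted agent for sequential decision-making. Manuscript, Purdue University.

[22] J. Zhang and E. Bareinboim. Can humans be out of the loop? In *CLeaR*, 2022.

[23] Q. Zhao, D. S. Small, and B. B. Bhattacharya. Sensitivity analysis for inverse probability weighting estimators via the percentile bootstrap. *Journal of the Royal Statistical Society, Series B*, 81, 2019.
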